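# A (2+o(1)) ln m approximation for covering programs with flow constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bar-Ilan, Kortsarz and Peleg studied covering programs in which 0–1 variables buy supplies and flow variables distribute them. For minimizing the purchase cost plus the flow cost they obtained the ratio $O(\log m+\log M)$, where $m$ is the number of rows and $M$ is the largest integer in the instance. This paper gives a deterministic polynomial time algorithm with ratio $2\ln m+O(\log\log m)$, independent of $M$ and of the number of variables. Assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$, the constant 2 cannot be lowered. Assuming only $\mathrm P\neq\mathrm{NP}$, it cannot be lowered below $\sqrt2$. The algorithm applies to non-metric facility location with hard capacities and arbitrary splittable demands. For programs with $n$ binary variables and a hard bound on the flow cost, we obtain the ratio $2\ln m+\ln n+O(\log\log(mn))$.

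*Keywords:* Approximation algorithms; Submodular covers; Network flows; Hard capacities

## 1. Introduction

Wolsey [19] proved that the greedy algorithm approximates integral submodular cover problems within the logarithm of the largest marginal value. Bar-Ilan, Kortsarz and Peleg [2] extended this method to programs that combine binary covering variables with flow variables. Their main result [2, Theorem 4.3] is an $O(\log m+\log M)$ approximation for the class $ILP^s$, where both kinds of variables carry costs. Since $M$ is written in binary, this ratio can be polynomial in the input length.

Without flow variables, these are covering integer programs. For them Kolliopoulos and Young [12] removed the dependence on $M$, and the ratio was later reduced to $\ln m+O(\log\log m)$ [4, 5]. Those algorithms rescale each row separately and bound the probability that it is violated. Eliminating flow variables, however, leaves one constraint for every *subset* of the rows. The bounds we know for problems with flows either assume unit demands [6], assume a metric [1, 16], or depend on the magnitude of the data [2, 13]. We know of no published improvement of the ratio of [2] for the whole class.

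This paper approximates $ILP^s$ deterministically within $2\ln m+O(\log\log m)$. Section 3 describes a greedy phase guided by a fractional solution. Each row has a price for unmet demand, and the phase tries to leave the row a safety margin inversely proportional to that price. When the phase stalls, it produces a certificate that identifies prices to be raised. Section 4 repeats the phase with adjusted prices. Its main lemma combines all the certificates and shows that the price increases do not lengthen the phase. The constant 2 arises because an arc has two endpoints, so that certificates interact only in pairs.

Section 5 shows that no ratio $(2-\zeta)\ln m$ with fixed $\zeta>0$ is achievable, assuming the Unique Games Conjecture and $\mathrm P\ne\mathrm{NP}$. The bound $(\sqrt2-\zeta)\ln m$ needs only $\mathrm P\ne\mathrm{NP}$. Section 6 treats capacitated facility location, and programs with a hard flow-cost inequality.

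Several of our tools are borrowed. Buying the large coordinates of a fractional point, and then either rounding the rest or cutting the point off, comes from [3, 12]; it was used for metric capacitated facility location in [1]. Inequality (2) below is Wolsey's [19]. The selection rule is a pessimistic estimator in the style of [17, 20], and the lattice arguments go back to Topkis [18].

## 2. Preliminaries

### 2.1. Framework

An instance consists of a directed multigraph $(V,E)$ whose $m$ vertices are called *rows*, a demand vector $b\in\mathbb Z^V$, and a set $U$ of $n$ *elements*. Element $i$ has a cost $c_i$ and a supply vector $a_i=(a_{iv})_{v\in V}$. Arc $e$ has a capacity $\gamma_e$ and a unit cost $l_e$. All data other than $b$ are nonnegative integers. An infinite capacity may be replaced by $\sum_v|b_v|$. We assume $m,n\ge3$.

A *flow* is a vector $y$ with $0\le y\le\gamma$, and $\partial y_v$ is its inflow minus its outflow at $v$. For $S\subseteq U$ put $a_S=\sum_{i\in S}a_i$, $c(S)=\sum_{i\in S}c_i$, and
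$$\mathrm{cost}(S)=\min\{l\cdot y:\ y\text{ is a flow},\ a_S+\partial y\ge b\}.$$
This value is $\infty$ if there is no such flow. Otherwise an integral flow attains it. The three classes of [2] are the following.

* $ILP^s$: minimize $c(S)+\mathrm{cost}(S)$.
* $ILP^f$: the special case $l=0$.
* $ILP^c$: minimize $c(S)$ subject to $\mathrm{cost}(S)\le\alpha+r(S)$, for given integers $\alpha$ and $r_i\ge0$.

### 2.2. The dual function

We write $t^+=\max\{t,0\}$, $R+i=R\cup\{i\}$ and $[0,z]=\{\pi:0\le\pi\le z\}$. On vectors, positive parts, absolute values, maxima ($\vee$) and minima ($\wedge$) are taken coordinatewise. A function $\varphi$ is *supermodular* if $\varphi(\pi)+\varphi(\pi')\le\varphi(\pi\vee\pi')+\varphi(\pi\wedge\pi')$. Adding functions of single coordinates preserves this property.

For $\pi\in\mathbb R^V$ and $0\le\lambda\le1$ define
$$f_\lambda(\pi)=\pi\cdot b-\sum_{e=(u,v)}\gamma_e(\pi_v-\pi_u-\lambda l_e)^+,\qquad f=f_1,\qquad \Gamma=\sum_e\gamma_el_e .$$
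Given a flow $y$, each arc $e=(u,v)$ yields two *residual arcs*. The arc $(u,v)$ has capacity $\gamma_e-y_e$ and length $l_e$, and the arc $(v,u)$ has capacity $y_e$ and length $-l_e$. Denote the capacity and length of a residual arc $g$ by $\kappa_g$ and $\ell_g$, and put
$$\mathrm{Viol}_{y,\lambda}(\pi)=\sum_{g=(u,v)}\kappa_g(\pi_v-\pi_u-\lambda\ell_g)^+ .$$
The next two lemmas are standard. Their proofs appear in the appendix.

**Lemma 2.1.**

(a) *The functions $f_\lambda$ and $-\mathrm{Viol}_{y,\lambda}$ are supermodular. Also $f_\lambda(0)=0$, and $0\le f_{\lambda'}-f_\lambda\le(\lambda'-\lambda)\Gamma$ for $\lambda\le\lambda'$.*

(b) *For every flow $y$,* $\ f_\lambda(\pi)=\lambda\, l\cdot y+\pi\cdot(b-\partial y)-\mathrm{Viol}_{y,\lambda}(\pi)$.

(c) *For all vectors $w$ and $z\ge0$,*
$$\max_{\pi\in[0,z]}\{f(\pi)-\pi\cdot w\}=\min_y\{l\cdot y+z\cdot(b-w-\partial y)^+\}.$$
*If $\pi,y$ are optimal and $d=b-w-\partial y$, then $\mathrm{Viol}_{y,1}(\pi)=0$ and $\pi_vd_v=z_vd_v^+$ for all $v$. If $w$ is integral, $y$ can be chosen integral.*

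(d) $\mathrm{cost}(S)=\sup_{\pi\ge0}\{f(\pi)-\pi\cdot a_S\}$. *A finite supremum is attained, at an integral point if $l$ is integral.*

**Lemma 2.2.** *Let $\varphi$ be supermodular on a box $[0,z]$ or on $\mathbb R^V_{\ge0}$.*

(a) *If $p$ maximizes $\varphi$ on $[0,p]$ and $q^1,\dots,q^k\in[0,p]$, then*
$$\varphi(p)-\varphi(p\wedge q^1\wedge\dots\wedge q^k)\le\sum_i(\varphi(p)-\varphi(q^i)).$$

(b) *Sorting a finite list of vectors increasingly, in each coordinate separately, does not decrease the sum of their $\varphi$ values.*

(c) *Let $Q(R)=\max_\pi\{\varphi(\pi)-\pi\cdot a_R\}$. If the maximum exists for all supersets of $R$, then for every $S$,*
$$\sum_{i\in S\setminus R}(Q(R)-Q(R+i))\ge Q(R)-Q(R\cup S).$$

## 3. A greedy phase with margins

In this section and the next we fix a rational flow budget $F>0$ and a rational accuracy $0<\eta\le1/2$. Call $S$ *good* if $\mathrm{cost}(S)\le F$. Put
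$$\varepsilon=\frac1{8\lceil\log_2m\rceil},\qquad\theta=\frac12-\varepsilon,\qquad\rho=\frac12-2\varepsilon,\qquad\beta=\frac{\varepsilon}{4m},\qquad K=\frac{200m}{\varepsilon}.$$

We first normalize the network. For each ordered pair $(u,v)$, view the arcs from $u$ to $v$ as units of capacity sorted by cost. Keep only the longest prefix whose total cost is at most $F$. An optimal integral flow may be assumed to use the cheapest units first, so good sets stay good. Then multiply all arc costs by $\beta/F$. Now $S$ is good if and only if $\mathrm{cost}(S)\le\beta$, and $\Gamma\le m^2\beta\le m$. By Lemma 2.1(d),
$$f(\pi)-\pi\cdot a_S\le\beta\qquad\text{for every good $S$ and every }\pi\ge0. \tag{1}$$

We are also given a rational vector $x\in\mathbb R^U_{\ge0}$ and a rational $C'>0$ with $c\cdot x\le C'$. A *cut* is an inequality $w\cdot\xi\ge w_0$, with $w\ge0$, that holds for the incidence vector of every good set and fails at $\xi=x$. The goal is to find either a cut or a cheap set of flow cost at most $(1+\eta)\beta$.

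Buy the set $A=\{i:x_i>1/2\}$, at cost at most $2C'$. Delete these elements and replace $b$ by $b-a_A$. If $S$ was good, then $S\setminus A$ is good in the reduced instance, so a cut for the reduced instance is a cut for the original one. We therefore assume that $x_i\le1/2$ for all $i$. The symbol $n$ keeps its original value.

Each row has a *price* $\Lambda_v=2^{-k_v}$, where $k_v\ge0$ is an integer. Define the *margin*
$$\mu(\pi)=\sum_{v:\ \Lambda_v<1}\Big(\frac{\pi_v}{\Lambda_v}-\frac12\Big)^+$$
and the two potentials
$$\Theta(R)=\max_{\pi\in[0,\Lambda]}\{f(\pi)-\pi\cdot a_R\},\qquad\Phi(R)=\max_{\pi\in[0,\Lambda]}\{f(\pi)-\pi\cdot a_R+\mu(\pi)\}.$$
Both are nonincreasing in $R$, and $0\le\Theta\le\Phi\le\Theta+m/2$. The expressions in braces are supermodular in $\pi$. They can be maximized over any box in polynomial time (Appendix A.3).

The margin turns an approximate guarantee into exact feasibility.

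**Lemma 3.1.** *If $\Phi(R)<1/2$, then $\mathrm{cost}(R)\le\Theta(R)$.*

**Proof.** Apply Lemma 2.1(c) with $z=\Lambda$ and $w=a_R$, taking $y$ integral. Suppose that $d_v>0$ for some $v$. Then $d_v\ge1$ and $\pi_v=\Lambda_v$. If $\Lambda_v=1$, then $\Phi(R)\ge\Theta(R)\ge1$. If $\Lambda_v<1$, then $\Phi(R)\ge\Theta(R)+\mu(\pi)\ge1/2$. Both are impossible. Hence $y$ meets all demands, and its cost is $\Theta(R)$. □

Let $\bar\Theta=(\Theta-\beta)^+$ and $\bar\Phi=(\Phi-1/4)^+$. The greedy phase tests two conditions:
$$\sum_{i\notin R}x_i\big(\bar\Theta(R)-\bar\Theta(R+i)\big)\ge\bar\Theta(R), \tag{2}$$
$$\sum_{i\notin R}x_i\big(\bar\Phi(R)-\bar\Phi(R+i)\big)\ge\rho\,\bar\Phi(R). \tag{3}$$
The coefficient of $x_i$ in (2) is $\min\{\Theta(R)-\Theta(R+i),\bar\Theta(R)\}$. For good $S$ we have $\Theta(R\cup S)\le\beta$ by (1), so Lemma 2.2(c) shows that the incidence vector of $S$ satisfies (2). A failure of (2) therefore gives a cut.

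Let $T$ be the least positive integer such that
$$4K(T+3)(1-\rho/n)^{nT}\le1\qquad\text{and}\qquad K(T+3)(1-1/n)^{nT}\le\eta\beta .$$
Since $1/\rho\le2+16\varepsilon$ and $K/\beta=800m^2/\varepsilon^2$,
$$T\le2\ln m+\ln(1/\eta)+O(\log\log(m/\eta)). \tag{4}$$
Define
$$\Psi_t(R)=\frac{c(R)}{C'}+\frac tn+(T+3)\left[4\Big(1-\frac\rho n\Big)^t\bar\Phi(R)+\Big(1-\frac1n\Big)^t\frac{\bar\Theta(R)}{\eta\beta}\right].$$

**Procedure GREEDY.** Start with $R=\emptyset$. For $t=nT,\dots,1$, perform the following steps, and then return $R$.

1. If (2) fails, return the cut. Otherwise, if (3) fails, stop and report a *stall* at $R$.
2. Replace $R$ by a set minimizing $\Psi_{t-1}$ among $R$ and the sets $R+i$.

**Lemma 3.2.** *If $\Phi(\emptyset)\le K$ and GREEDY returns a set $R$, then $c(R)\le(T+2)C'$ and $\mathrm{cost}(R)\le(1+\eta)\beta$.*

**Proof.** Consider a random step that adds one element $i\notin R$ with probability $x_i/n$, and otherwise adds nothing. By (2) and (3), the expected value of $\Psi_{t-1}$ after this step is at most $\Psi_t(R)$. Step 2 does at least as well. The final set thus satisfies $\Psi_0(R)\le\Psi_{nT}(\emptyset)\le T+2$. All terms of $\Psi_0$ are nonnegative, so $c(R)\le(T+2)C'$, $\bar\Phi(R)<1/4$ and $\bar\Theta(R)<\eta\beta$. Lemma 3.1 completes the proof. □

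We next describe the information provided by a stall.

**Definition 3.3.** A *certificate of weight $\sigma$* consists of a number $\lambda\in(0,1]$, a set $R\subseteq U$, a flow $y$, a vector $p\ge0$, and vectors $q^i\in[0,p]$ for $i\notin R$, such that:

* (C1) $\mathrm{Viol}_{y,\lambda}(p)=0$ and $p\cdot|b-a_R-\partial y|\le\sigma$;
* (C2) $\sum_{i\notin R}x_i\big(\mathrm{Viol}_{y,\lambda}(q^i)+q^i\cdot a_i\big)\le\sigma$;
* (C3) $\sum_{i\notin R:\ q^i_v<p_v}x_i\le\theta$ for every row $v$.

Informally, $p$ describes a nearly tight part of the network, and $q^i$ is what remains tight after element $i$ is bought. By (C3), the elements that affect any one row have total $x$-value below $1/2$. Dividing $\lambda$, $p$ and all $q^i$ by 2 gives a certificate of weight $\sigma/2$. We call this *halving* the certificate.

**Lemma 3.4.** *From a stall one can compute in polynomial time either a cut, or a certificate of weight $3|W|$ whose set*
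$$W=\{v:\ \Lambda_v<1,\ p_v>\Lambda_v/2\}$$
*is nonempty.*

**Proof.** Let the stall occur at $R$. The index $i$ ranges over $U\setminus R$. Put $\varphi(\pi)=f(\pi)-\pi\cdot a_R+\mu(\pi)$. Let $\delta=\Phi(R)$ and $\delta_i=\Phi(R+i)$, with maximizers $\pi^*$ and $\pi^i$. Since (3) fails, $\delta>1/4$. The coefficient of $x_i$ in (3) is
$$\min\{\delta-\delta_i,\ \delta-1/4\}\ge(\delta-\delta_i)(\delta-1/4)/\delta,$$
and hence
$$\sum_ix_i(\delta-\delta_i)<\rho\delta. \tag{5}$$

*Choosing $p$ and $q^i$.* Give $\pi^*$ mass 1 and $\pi^i$ mass $x_i$. Let $z_v$ be the least $t$ such that the vectors whose $v$th coordinate is at most $t$ have total mass at least $\theta$. Then $z\in[0,\Lambda]$. Let $p$ maximize $\varphi$ on $[0,z]$, and put $q^i=p\wedge\pi^i$. If $q^i_v<p_v$, then $\pi^i_v<z_v$. So (C3) follows from the choice of $z_v$.

Let $N$ be a common denominator of $\theta$ and the $x_i$. Form a list with $N$ copies of $\pi^*$ and $Nx_i$ copies of each $p\vee\pi^i$, and sort it coordinatewise. As $p\le z$, the first $N\theta$ sorted vectors lie in $[0,z]$, and so have value at most $\varphi(p)$. The others have value at most $\delta$. Lemma 2.2(b) gives
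$$\sum_ix_i\big(\delta-\varphi(p\vee\pi^i)\big)\ge\theta\,(\delta-\varphi(p)). \tag{6}$$
Put $h_i=\varphi(p)-\varphi(q^i)+q^i\cdot a_i\ge0$. By supermodularity,
$$h_i\le\varphi(p\vee\pi^i)-\varphi(\pi^i)+\pi^i\cdot a_i=\varphi(p\vee\pi^i)-\delta_i .$$
Together with (5), (6) and $\varepsilon\delta\ge\beta$, this yields
$$\sum_ix_ih_i<\theta\varphi(p)-\varepsilon\delta\le\theta\varphi(p)-\beta. \tag{7}$$

*A valid inequality.* Let $S$ be good, and put $q=p\wedge\bigwedge_{i\in S\setminus R}q^i$. By Lemma 2.2(a), by (1), and since $\mu$ is nondecreasing,
$$\sum_{i\in S\setminus R}h_i\ \ge\ \varphi(p)-\varphi(q)+q\cdot a_{S\setminus R}\ \ge\ \varphi(p)-\mu(p)-\beta .$$
If $x$ violates $\sum_ih_i\xi_i\ge\varphi(p)-\mu(p)-\beta$, return this cut. Otherwise (7) gives
$$\mu(p)>(1-\theta)\varphi(p)\ge\varphi(p)/2\ge0 .$$
Since $\mu(p)\le|W|/2$, we conclude that
$$W\ne\emptyset,\qquad\varphi(p)\le|W|,\qquad\sum_ix_ih_i\le|W|/2. \tag{8}$$

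*Choosing the flow.* Let $s_v=1/\Lambda_v$ on $W$ and $s_v=0$ elsewhere, so that $s\cdot p\le|W|$. Put $\psi(\pi)=f(\pi)-\pi\cdot a_R+s\cdot\pi$. Then $\psi-|W|/2\le\varphi$, with equality at $p$. Hence $p$ maximizes $\psi$ on $[0,p]$.

Take $\lambda=1$, and let $y$ be an optimal flow in Lemma 2.1(c) for the box $[0,p]$ and $w=a_R-s$. Then $\mathrm{Viol}_{y,1}(p)=0$, and $d=b-a_R+s-\partial y$ is nonnegative on the support of $p$. By Lemma 2.1(b) and (8), $p\cdot d\le\psi(p)\le3|W|/2$. Therefore $p\cdot|d-s|\le5|W|/2$, which proves (C1).

Finally, Lemma 2.1(b) and the monotonicity of $\mu$ give
$$\mathrm{Viol}_{y,1}(q^i)\le\psi(p)-\psi(q^i)\le\varphi(p)-\varphi(q^i)+s\cdot(p-q^i).$$
By (8) and (C3), the sum in (C2) is at most $\sum_ix_ih_i+\theta\,s\cdot p\le|W|$. □

## 4. Repeating the phase with adjusted prices

After a stall we shall double the prices on $W$. This may increase $\Phi(\emptyset)$, whereas Lemma 3.2 needs $\Phi(\emptyset)\le K$. The next lemma controls the increase. Write $G(z)=\max_{\pi\in[0,z]}f(\pi)$.

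**Lemma 4.1.** *Given certificates of total weight $\sigma$, let $P$ be the coordinatewise maximum of their vectors $p$ (zero if there are none). In polynomial time one can either find a cut or conclude that*
$$G(P)\le\Gamma+\sigma+(\beta+2\sigma)/\varepsilon .$$

**Proof.** Number the certificates so that $\lambda_1\le\dots\le\lambda_J$, and put $\lambda_{J+1}=1$. Certificate $j$ has data $\sigma_j,R_j,y^j,p^j,q^{j,i}$ and residual capacities $\kappa^j_g$. Abbreviate $\mathrm{Viol}_j=\mathrm{Viol}_{y^j,\lambda_j}$ and $d^j=b-a_{R_j}-\partial y^j$.

*Evaluating $f$ along a chain.* For any chain $0=\pi^0\le\pi^1\le\dots\le\pi^J$, let $\Delta_j=f_{\lambda_j}(\pi^j)-f_{\lambda_j}(\pi^{j-1})$. By Lemma 2.1(a),
$$f(\pi^J)-\sum_j\Delta_j=\sum_j\big(f_{\lambda_{j+1}}(\pi^j)-f_{\lambda_j}(\pi^j)\big)\in[0,\Gamma]. \tag{9}$$
Evaluate $\Delta_j$ by Lemma 2.1(b) with the flow $y^j$. In each residual arc, raise first the value at the tail and then the value at the head. This gives
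$$\Delta_j=(\pi^j-\pi^{j-1})\cdot(d^j+a_{R_j})+\sum_g\kappa^j_g\,\omega^j_g-\sum_g\kappa^j_g\,\nu^j_g, \tag{10}$$
where, for $g=(u,v)$,
$$\omega^j_g=\text{the length of }\ [\pi^{j-1}_u,\pi^j_u]\cap(-\infty,\ \pi^{j-1}_v-\lambda_j\ell_g],$$
$$\nu^j_g=(\pi^j_v-\pi^j_u-\lambda_j\ell_g)^+-(\pi^{j-1}_v-\pi^j_u-\lambda_j\ell_g)^+\ \ge0 .$$
Let $P^0=0$ and $P^j=P^{j-1}\vee p^j$. Let $\Omega^j_g$ be the value of $\omega^j_g$ for this particular chain, and set
$$Z=\sum_j\Big[(P^j-P^{j-1})\cdot a_{R_j}+\sum_g\kappa^j_g\,\Omega^j_g\Big].$$

*Bounding $G(P)$ in terms of $Z$.* For $\pi\in[0,P]$, use the chain $\pi^j=\pi\wedge P^j$. Each interval $[\pi^{j-1}_u,\pi^j_u]$ is a single point or lies in $[P^{j-1}_u,P^j_u]$, and $\pi^{j-1}\le P^{j-1}$. Hence $\omega^j_g\le\Omega^j_g$ and $\pi^j-\pi^{j-1}\le P^j-P^{j-1}\le p^j$. By (9), (10) and (C1),
$$G(P)\le\Gamma+\sigma+Z. \tag{11}$$

*Bounding $Z$.* Define the linear forms
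$$L^j_v(\xi)=\sum_{i\notin R_j:\ q^{j,i}_v<p^j_v}\xi_i,\qquad B^j(\xi)=\sum_{i\notin R_j}\xi_i\big(\mathrm{Viol}_j(q^{j,i})+q^{j,i}\cdot a_i\big).$$
For $j\ge2$, choose $k(j,v)<j$ with $p^{k(j,v)}_v=P^{j-1}_v$. Put $k(1,v)=0$ and $L^0_v=0$. We claim that the incidence vector $\xi$ of every good set $S$ satisfies
$$\begin{aligned}\sum_j\Big[&\sum_{i\in R_j}\sum_v(P^j_v-P^{j-1}_v)\,a_{iv}\,\big(1-\xi_i-L^j_v(\xi)\big)\\&+\sum_{g=(u,v)}\kappa^j_g\,\Omega^j_g\,\big(1-L^j_u(\xi)-L^{k(j,v)}_v(\xi)\big)-B^j(\xi)\Big]\le\beta+\sigma.\end{aligned} \tag{12}$$

To prove this, put $q^j=p^j\wedge\bigwedge_{i\in S\setminus R_j}q^{j,i}$, and use the chain $\pi^j=\pi^{j-1}\vee q^j$. Note that $\pi^j\le P^j$ and $\pi^j-\pi^{j-1}\le q^j\le p^j$. Also, $L^j_v(\xi)=0$ implies $q^j_v=p^j_v$. By (9) and (1),
$$\sum_j\big[\Delta_j-(\pi^j-\pi^{j-1})\cdot a_S\big]\le\beta. \tag{13}$$
Substitute (10), write $a_{R_j}-a_S=a_{R_j\setminus S}-a_{S\setminus R_j}$, and estimate the resulting terms as follows.

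(i) By (C1), $(\pi^j-\pi^{j-1})\cdot d^j\ge-\sigma_j$.

(ii) For $g=(u,v)$, we have $\nu^j_g=0$ unless $\pi^j_v>\pi^{j-1}_v$. In that case $\pi^j_v=q^j_v$ and $\pi^j_u\ge q^j_u$, so $\nu^j_g\le(q^j_v-q^j_u-\lambda_j\ell_g)^+$. Thus $\sum_g\kappa^j_g\nu^j_g\le\mathrm{Viol}_j(q^j)$. The function $-\mathrm{Viol}_j$ attains its maximum 0 at $p^j$, so Lemma 2.2(a) applies to it. We get
$$\sum_g\kappa^j_g\nu^j_g+(\pi^j-\pi^{j-1})\cdot a_{S\setminus R_j}\le B^j(\xi).$$

(iii) For $i\in R_j$ and every $v$,
$$(1-\xi_i)(\pi^j_v-\pi^{j-1}_v)\ge(P^j_v-P^{j-1}_v)\big(1-\xi_i-L^j_v(\xi)\big).$$
Indeed, since $\xi$ is integral, the right side is positive only if $\xi_i=L^j_v(\xi)=0$ and $P^j_v=p^j_v$. Then $\pi^j_v=P^j_v$, while $\pi^{j-1}_v\le P^{j-1}_v$.

(iv) For $g=(u,v)$,
$$\omega^j_g\ge\Omega^j_g\big(1-L^j_u(\xi)-L^{k(j,v)}_v(\xi)\big).$$
The right side is positive only if both forms vanish and $P^j_u=p^j_u$. Then $\pi^j_u=P^j_u$, $\pi^{j-1}_u\le P^{j-1}_u$ and $\pi^{j-1}_v=P^{j-1}_v$. So the interval defining $\omega^j_g$ contains the one defining $\Omega^j_g$.

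Inserting (i)–(iv) into (13) proves (12). Every variable has a nonpositive coefficient on the left of (12), so if $x$ violates it we have a cut. Suppose instead that $x$ satisfies it. By (C3) and $x_i\le1/2$, at $\xi=x$ the factors $1-\xi_i-L^j_v$ and $1-L^j_u-L^{k(j,v)}_v$ are all at least $\varepsilon$. By (C2), $\sum_jB^j(x)\le\sigma$. Hence $\varepsilon Z\le\beta+2\sigma$, and (11) finishes the proof. □

Let $k_0$ be the least positive integer with $2^{k_0}\ge\sum_v|b_v|+\sum_e\gamma_e$.

**Procedure ROUND.**

1. Set all prices to $2^{-k_0}$. Start with an empty list of certificates and a counter equal to 0.
2. Apply Lemma 4.1 to the list. If it finds a cut, return it.
3. Run GREEDY. If it returns a cut or a set, return that.
4. Otherwise apply Lemma 3.4. If it finds a cut, return it. If not, add the certificate to the list, double $\Lambda_v$ for all $v\in W$, and add $|W|$ to the counter.
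5. If the counter is at least $2m$, halve all prices and all certificates, and reset the counter. In either case, go to Step 2.

Only prices below 1 are doubled, so all exponents $k_v$ stay nonnegative. The resets divide the run into *epochs*.

**Lemma 4.2.** *Whenever Step 3 is reached, $\Phi(\emptyset)\le K$.*

**Proof.** The counter stays below $3m$, so each epoch adds weight at most $9m$. All weights are halved between epochs, so the total weight is at most $18m$. As Step 2 found no cut,
$$G(P)\le19m+(1+36m)/\varepsilon\le40m/\varepsilon .$$
The inequality $\Lambda_v\le\max\{2^{-k_0},4P_v\}$ holds initially. Step 4 preserves it by the definition of $W$, and Step 5 preserves it as well.

By Lemma 2.1(c) there is a flow $y$ with $G(P)=l\cdot y+P\cdot(b-\partial y)^+$. The entries of $(b-\partial y)^+$ sum to at most $2^{k_0}$. Therefore
$$\Theta(\emptyset)\le l\cdot y+\Lambda\cdot(b-\partial y)^+\le4G(P)+1,$$
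and $\Phi(\emptyset)\le160m/\varepsilon+1+m/2\le K$. □

**Lemma 4.3.** *ROUND runs in polynomial time. It returns a cut, or a set $R$ with $c(R)\le(T+2)C'$ and $\mathrm{cost}(R)\le(1+\eta)\beta$.*

**Proof.** The sum $\sum_vk_v$ starts at $mk_0$ and is never negative. In a complete epoch, Step 4 lowers it by at least $2m$ and Step 5 raises it by $m$. So there are at most $k_0$ complete epochs. Since $W\ne\emptyset$, an epoch has at most $2m$ iterations.

All exponents stay at most $2k_0$. Each certificate is computed from the instance, $x$, $\Lambda$ and $R$ alone, and is afterwards only halved. Hence all numbers have polynomial length. The guarantees on $R$ follow from Lemmas 3.2 and 4.2. □

We now return to the original instance and its original units.

**Theorem 4.4.** *There is a deterministic polynomial time algorithm with the following property. Given rationals $C,F>0$ and $0<\eta\le1/2$ such that some $S^*$ has $c(S^*)\le C$ and $\mathrm{cost}(S^*)\le F$, it finds $S$ with*
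$$\mathrm{cost}(S)\le(1+\eta)F,\qquad c(S)\le\big(2\ln m+\ln(1/\eta)+O(\log\log(m/\eta))\big)\,C .$$

**Proof.** Let $C'=C+C/(T+4)$. Run the central-cut ellipsoid method [8] on the region $\{\xi\in[0,2]^U:\ c\cdot\xi\le C'\}$. If the current center $x$ lies outside this region, use a violated defining inequality. Otherwise buy $A$ as in Section 3 and call ROUND. If ROUND returns a cut, use it. If it returns $R$, output $S=A\cup R$.

Let $\tau=\min\{1,(C'-C)/(c(U)+1)\}$. Cuts have nonnegative coefficients, so the cube $\mathbf 1_{S^*}+[0,\tau]^U$ satisfies every inequality used. The ellipsoids contain this cube and their volumes decrease geometrically. Thus a set is output after polynomially many steps. It satisfies $\mathrm{cost}(S)\le(1+\eta)F$ and
$$c(S)\le2C'+(T+2)C'=(T+5)C .$$
Now apply (4). □

If no $S^*$ exists, the algorithm is stopped after the same number of steps. Guessing the two budgets gives the main result.

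**Theorem 4.5.** *The $ILP^s$ problem has a deterministic polynomial time approximation algorithm with ratio $2\ln m+O(\log\log m)$.*

**Proof.** Apply Theorem 4.4 with $\eta=1/2$. Let $C$ range over the powers of $1+1/m$ between 1 and $2c(U)$, and let $F$ range over the powers of 2 between $1/2$ and $2\Gamma+1$. Return the best solution among the sets found and the set of all zero-cost elements.

Let $S^*$ be optimal. If $c(S^*)=0$, the zero-cost set is optimal. Otherwise some $C$ lies between $c(S^*)$ and $(1+1/m)c(S^*)$, which gives the stated ratio for the purchase cost. If $\mathrm{cost}(S^*)\ge1$, some $F$ lies between $\mathrm{cost}(S^*)$ and $2\,\mathrm{cost}(S^*)$, so the flow cost is at most $3\,\mathrm{cost}(S^*)$. If $\mathrm{cost}(S^*)=0$, the choice $F=1/2$ gives an integral flow cost of at most $3/4$, that is, zero. □

## 5. A lower bound on the leading constant

The lower bound multiplies the gaps of two known reductions. Let $\mathrm{sc}$ and $\mathrm{vc}$ denote the sizes of a minimum set cover and a minimum vertex cover.

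**Theorem 5.1** (Dinur and Steurer [7], Moshkovitz [14]). *For every $\zeta>0$, a SAT formula of length $L$ can be mapped in polynomial time to an integer $k$ and a set system $\mathcal X$ on $N\ge L^{\Omega(1)}$ points, so that $\mathrm{sc}(\mathcal X)\le k$ if the formula is satisfiable, and $\mathrm{sc}(\mathcal X)>(1-\zeta)k\ln N$ otherwise.*

Say that vertex cover *has gap $\chi$* if a SAT formula can be mapped in polynomial time to a graph $H$ and an integer $k'$, so that $\mathrm{vc}(H)\le k'$ if the formula is satisfiable, and $\mathrm{vc}(H)>\chi k'$ otherwise. This holds for every $\chi<\sqrt2$ [10]. Under the Unique Games Conjecture it holds for every $\chi<2$ [11].

**Claim 5.2.** *Given a graph $H$ on $h$ vertices and a set system $\mathcal X$ on $N$ points, one can construct in polynomial time an $ILP^f$ instance with $m=hN$ rows, all numbers at most $m$, and optimum $\mathrm{vc}(H)\cdot\mathrm{sc}(\mathcal X)$.*

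**Proof.** The rows are the pairs $(u,z)$ of a vertex and a point. Orient $H$ arbitrarily. For each oriented edge $(u,v)$ and all points $z,z'$, add an arc of capacity 1 from $(u,z)$ to $(v,z')$. The demand of a row is its in-degree. For each vertex $u$ and each $X\in\mathcal X$, create an element of cost 1 that supplies $m$ units to every row $(u,z)$ with $z\in X$.

An unsupplied row is satisfied exactly when its entering arcs are full and its leaving arcs are empty. So in a feasible solution every arc has a supplied endpoint. Conversely, suppose that every arc has one, and send one unit on exactly those arcs whose head is unsupplied. This satisfies the unsupplied rows. It also satisfies the supplied rows, because every row has total degree below $m$.

A set of elements is therefore feasible if and only if the vertices $u$ with all rows $(u,z)$ supplied form a vertex cover of $H$. The least cost of supplying all rows of one vertex is $\mathrm{sc}(\mathcal X)$. □

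**Theorem 5.3.** *If vertex cover has gap $\chi$, then for no constant $\chi'<\chi$ does $ILP^f$ have a polynomial time $\chi'\ln m$ approximation, unless $\mathrm P=\mathrm{NP}$. In particular, this holds for every $\chi'<\sqrt2$, and under the Unique Games Conjecture for every $\chi'<2$.*

**Proof.** Given a formula, construct $(H,k')$. Pad the same formula polynomially, so that Theorem 5.1 produces $(\mathcal X,k)$ with $N\ge h^{1/\zeta}$. Apply Claim 5.2, and note that $\ln m\le(1+\zeta)\ln N$. If the formula is satisfiable, the optimum is at most $kk'$. Otherwise it exceeds
$$\chi\,\frac{1-\zeta}{1+\zeta}\,kk'\ln m .$$
For small enough $\zeta$, a $\chi'\ln m$ approximation distinguishes the two cases. □

A recent preprint [15] establishes the factor-two hardness of vertex cover without the conjecture. In gap form, that result would leave $\mathrm P\ne\mathrm{NP}$ as the only assumption needed for the optimality of the constant 2. Nothing above depends on it.

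## 6. Applications

### 6.1. Facility location with hard capacities

Facility $i$ has an opening cost $c_i$ and a capacity $L_i$, and may be opened at most once. Customer $j$ has a demand $b_j$, which may be split among facilities. The unit service costs are arbitrary nonnegative numbers, possibly infinite. We minimize the total opening and service cost.

Create a row of demand $b_j$ for each customer and a row of demand 0 for each facility. Element $i$ supplies $L_i$ units to the row of facility $i$. For every finite service cost, add an uncapacitated arc of that cost from the facility to the customer. This is an $ILP^s$ program.

**Corollary 6.1.** *Non-metric facility location with hard capacities and splittable demands can be approximated deterministically within $2\ln m+O(\log\log m)$, where $m$ is the total number of facilities and customers.*

**Related problems.** The bound in [2, Corollary 5.5] is $O(\log m+\log M)$. A logarithmic ratio was known without capacities [9], and constant ratios are known for metric costs [1, 16]. The problem contains set cover, so the logarithmic order is necessary unless $\mathrm P=\mathrm{NP}$. Theorem 5.3 does not apply to this special case, and we do not know whether the constant 2 is needed here.

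### 6.2. Programs with a flow-cost inequality

In $ILP^c$ the budget must be met exactly. We first subtract the unavoidable part of the flow cost. A small violation can then be repaired by a single element.

**Corollary 6.2.** *The $ILP^c$ problem has a deterministic polynomial time approximation algorithm with ratio $2\ln m+\ln n+O(\log\log(mn))$.*

**Proof.** Test the set of zero-cost elements first. If it is infeasible, guess an upper bound $C$ on the optimum that is accurate within a factor $1+1/(mn)$, and delete all elements costing more than $C$. For the correct guess, the remaining set $U$ is feasible. Let $\pi^*$ be an integral maximizer for $U$ in Lemma 2.1(d).

For $S\subseteq U$ and $\pi\ge0$, replacing $\pi$ by $\pi\vee\pi^*$ increases $f(\pi)-\pi\cdot a_S$ by at least
$$f(\pi^*)-f(\pi\wedge\pi^*)-(\pi^*-\pi\wedge\pi^*)\cdot a_U\ \ge\ 0 .$$
So the supremum for $S$ may be restricted to $\pi=\pi^*+\pi'$ with $\pi'\ge0$.

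Give each arc $e=(u,v)$ the reduced cost $l'_e=l_e-\pi^*_v+\pi^*_u$. If $l'_e<0$, reverse the arc, give it cost $-l'_e$, subtract $\gamma_e$ from $b_v$, and add $\gamma_e$ to $b_u$. By the identity $t^+=t+(-t)^+$, the dual function $f'$ of the new network satisfies $f(\pi^*+\pi')=f(\pi^*)+f'(\pi')$. Writing $\mathrm{cost}'$ for flow costs in this network, we obtain
$$\mathrm{cost}(S)=\mathrm{cost}(U)+\pi^*\cdot a_{U\setminus S}+\mathrm{cost}'(S).$$
Put $r'_i=r_i+\pi^*\cdot a_i$ and $D=\alpha+r(U)-\mathrm{cost}(U)\ge0$. Then $S$ is feasible exactly when $\mathrm{cost}'(S)+r'(U\setminus S)\le D$.

Add a row of demand $r'(U)$, to which element $i$ supplies $r'_i$. Add another row of demand $-r'(U)$, with an uncapacitated arc of cost 1 into the first. The flow cost becomes $\mathrm{cost}''(S)=\mathrm{cost}'(S)+r'(U\setminus S)$, and $\mathrm{cost}''(U)=0$.

Apply Theorem 4.4 to this instance with $F=\max\{D,1/2\}$ and $\eta=1/n$, obtaining $S$. If $D=0$, integrality gives $\mathrm{cost}''(S)=0$. Otherwise $\mathrm{cost}''(S)\le(1+1/n)D$. If $S$ is not yet feasible, Lemmas 2.1(d) and 2.2(c) provide an element $i$ with
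$$\mathrm{cost}''(S+i)\le(1-1/n)\,\mathrm{cost}''(S)\le D .$$
Adding it costs at most $C$. □

**Related problems.** The ratio for this class in [2, Corollary 3.2] is $O(\log m+\log M)$. The average cost centers problem on $n$ vertices [2, Section 5.1] is an $ILP^c$ program with $2n$ rows and $n$ elements. It can therefore be approximated within $3\ln n+O(\log\log n)$, whatever the size of its weights. We leave open whether the term $\ln n$ in Corollary 6.2 can be removed.

## Appendix A

### A.1. Proof of Lemma 2.1

A concave function of $\pi_v-\pi_u$ is supermodular. This gives the first statement of (a), and the others are checked arc by arc.

For (b), put $t=\pi_v-\pi_u-\lambda l_e$ and sum, over all arcs $e=(u,v)$, the identity
$$\gamma_et^+=(\gamma_e-y_e)t^++y_e(-t)^++y_et .$$

For (c) and (d), note that
$$f(\pi)-\pi\cdot w=\min_y\{l\cdot y+\pi\cdot(b-w-\partial y)\}.$$
Linear programming duality allows this minimum to be exchanged with the maximum over $\pi$. For an optimal pair in (c), part (b) gives $\pi\cdot d-\mathrm{Viol}_{y,1}(\pi)=z\cdot d^+$. Since $\pi_vd_v\le z_vd_v^+$ for each $v$, the stated equalities follow. The integrality claims hold because incidence matrices are totally unimodular. □

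### A.2. Proof of Lemma 2.2

For $q,q'\in[0,p]$ we have $\varphi(q\vee q')\le\varphi(p)$, so $\varphi(q\wedge q')\ge\varphi(q)+\varphi(q')-\varphi(p)$. Induction gives (a).

For (b), run a sorting network in which each comparator replaces two vectors by their minimum and maximum. No comparator decreases the sum.

For (c), let $S_1,S_2$ be disjoint subsets of $U\setminus R$, and let $\pi,\pi'$ be maximizers for $R\cup S_1$ and $R\cup S_2$. Using $\pi\vee\pi'$ for $R$ and $\pi\wedge\pi'$ for $R\cup S_1\cup S_2$ gives
$$Q(R\cup S_1)+Q(R\cup S_2)\le Q(R)+Q(R\cup S_1\cup S_2).$$
The claim follows by induction on $|S\setminus R|$. □

### A.3. Computing the potentials

Maximizing $f(\pi)-\pi\cdot w$ over a box is a linear program. With the margin added, the maximum over $[0,z]$ equals $\max_Y\chi_z(Y)$, where $Y$ ranges over the subsets of $\{v:\Lambda_v<1\}$ and
$$\chi_z(Y)=\max_{\pi\in[0,z]}\Big\{f(\pi)-\pi\cdot a_R+\sum_{v\in Y}\Big(\frac{\pi_v}{\Lambda_v}-\frac12\Big)\Big\}.$$
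Each value $\chi_z(Y)$ is found by linear programming. Let $\pi,\pi'$ be maximizers for $Y,Y'$. Using $\pi\vee\pi'$ for $Y\cup Y'$ and $\pi\wedge\pi'$ for $Y\cap Y'$ shows that $\chi_z$ is a supermodular set function. It can therefore be maximized in polynomial time [8]. A basic optimal solution for the best $Y$ is a maximizer of polynomial length.

## References

[1] H.-C. An, M. Singh, O. Svensson, LP-based algorithms for capacitated facility location, SIAM J. Comput. 46 (2017) 272–306.

[2] J. Bar-Ilan, G. Kortsarz, D. Peleg, Generalized submodular cover problems and applications, Theoret. Comput. Sci. 250 (2001) 179–200.

[3] R.D. Carr, L.K. Fleischer, V.J. Leung, C.A. Phillips, Strengthening integrality gaps for capacitated network design and covering problems, Proc. 11th ACM-SIAM Symp. on Discrete Algorithms, 2000.

[4] C. Chekuri, K. Quanrud, On approximating (sparse) covering integer programs, arXiv:1807.11538.

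[5] A. Chen, D.G. Harris, A. Srinivasan, Partial resampling to approximate covering integer programs, arXiv:1507.07402.

[6] J. Chuzhoy, J. Naor, Covering problems with hard capacities, SIAM J. Comput. 36 (2006) 498–515.

[7] I. Dinur, D. Steurer, Analytical approach to parallel repetition, Proc. 46th ACM Symp. on Theory of Computing, 2014.

[8] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[9] D.S. Hochbaum, Heuristics for the fixed cost median problem, Math. Programming 22 (1982) 148–162.

[10] S. Khot, D. Minzer, M. Safra, Pseudorandom sets in Grassmann graph have near-perfect expansion, Proc. 59th IEEE Symp. on Foundations of Computer Science, 2018.

[11] S. Khot, O. Regev, Vertex cover might be hard to approximate to within $2-\varepsilon$, J. Comput. System Sci. 74 (2008) 335–349.

[12] S.G. Kolliopoulos, N.E. Young, Approximation algorithms for covering/packing integer programs, J. Comput. System Sci. 71 (2005) 495–505.

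[13] G. Kortsarz, Z. Nutov, Approximating source location and star survivable network problems, arXiv:1210.4728.

[14] D. Moshkovitz, The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover, Theory of Computing 11 (2015) 221–235.

[15] OpenAI, The factor-two hardness threshold for vertex cover, preprint, September 2026, github.com/openai/math.

[16] M. Pál, É. Tardos, T. Wexler, Facility location with nonuniform hard capacities, Proc. 42nd IEEE Symp. on Foundations of Computer Science, 2001.

[17] P. Raghavan, Probabilistic construction of deterministic algorithms: approximating packing integer programs, J. Comput. System Sci. 37 (1988) 130–143.

[18] D.M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978) 305–321.

[19] L.A. Wolsey, An analysis of the greedy algorithm for the submodular set covering problem, Combinatorica 2 (1982) 385–393.

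[20] N.E. Young, Randomized rounding without solving the linear program, Proc. 6th ACM-SIAM Symp. on Discrete Algorithms, 1995.
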